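\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Mo}{M_{\mathrm{o}}}
\newcommand{\so}{s_{\mathrm{o}}}
\newcommand{\hM}{\widehat M}
\newcommand{\hL}{\widehat L}
\newcommand{\hJ}{\widehat J}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\cI}{\mathcal{I}}

\title{Admissible subsets without sparsity:\\ selecting only non-redundant predictors under arbitrary collinearity}
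\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\eps$-admissible subsets (EAS) approach seeks a regression model that explains the responses well and contains no redundant predictor, whether or not a sparse true model exists. Its theory has required sparsity, strong signals and limits on collinearity. We show that the goal can be reached without any of them. For Gaussian predictors and responses with an arbitrary unknown covariance, a logarithmic number of reweighted best subset fits returns, with high probability, an \emph{exact} minimizer of the population log-determinant criterion, for penalties within a factor $1\pm\delta$ of $\eps$. Every selected group of predictors is then worth at least $(1-\delta)\eps$ per member, and every omitted group at most $(1+\delta)\eps$ per member. For models of size up to $s$ and a fixed number of responses, $\eps$ can be of order $(\log s)^3(\log p)/n$. No method can go below $(\log p)/n$. In contrast, best subset selection and the EAS mode can fail, however they are tuned, until $\eps$ reaches order $s\log(p/s)/n$. Up to logarithmic factors, the guarantee extends to sub-Gaussian laws, with no linear model assumed.
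\end{abstract}

\section{Introduction}

Genomic and chemometric studies often regress $q$ responses on $p$ predictors, with $p$ far above the sample size $n$. The predictors tend to be strongly correlated, and there is seldom a reason to believe that all but a few have no effect. There is then no true model to recover. An investigator who reports a short list of predictors nevertheless makes two claims: each listed predictor is needed given the others, and nothing of comparable value was left out. This paper determines, up to logarithmic factors, how much data those claims require.

The question comes from the $\eps$-admissible subsets (EAS) approach of Williams and Hannig \cite{WH}, in the multivariate form due to Koner and Williams \cite{KW}. They call a model redundant if fewer predictors reproduce its fit within a tolerance $\eps$, measured in units of the residual covariance. Koner and Williams stress that this notion makes sense without sparsity. Their consistency theorem, however, assumes a sparse true model, a lower bound on its signal, and a redundancy condition that they liken to irrepresentability.

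The obstacle to removing these assumptions is that the value of a predictor depends on its companions. In a model of size $s$ there are about $p^{s}$ possible sets of companions, and a search can pick a set that makes a useless predictor look valuable. Guarding against all of them raises the usual tolerance $(\log p)/n$ by a factor $s$. A check on fresh data does not settle the matter either. If one predictor fails the check, deleting it changes the question asked of every other, so that order $s$ fresh samples may be used up.

We prove that the factor $s$ can be replaced by a power of $\log s$. There are four results.
1) For Gaussian data with any covariance, a simple procedure selects a model for which both claims hold in the population, simultaneously for all groups of predictors. A posterior-like distribution concentrates on that model (Theorem~\ref{thm:main}).
2) The dependence of the required tolerance on $n$, $p$, $q$ and the slack $\delta$ is optimal up to the power of $\log s$ (Theorem~\ref{thm:lower}).
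3) Standard methods do lose the factor $s$. Even when the truth is sparse, every model on the best subset path can violate one of the claims, and so can the EAS mode for every value of its tuning parameter (Theorem~\ref{thm:bss}).
4) Neither normality nor linearity is essential (Theorem~\ref{thm:subg}).

Earlier guarantees are of other kinds. Exact recovery theorems for the lasso \cite{ZY}, for Bayesian selection \cite{NH} and for best subsets \cite{GA} require a sparse truth that is separated from its competitors. Oracle inequalities \cite{FG,BM,Ver} need no separation, but they control a total error of order $s(\log p)/n$ and leave room for individual predictors to be useless. Simultaneous post-selection inference \cite{Berk} and uniform-in-submodel bounds \cite{Kuch} control every predictor, at the cost of the factor $s$. Sample splitting \cite{WR,RWG} gives valid tests in a selected model, but without further assumptions it does not produce a model that passes them. Stability methods \cite{Bas,ZJ} pay the square root of the number of adaptive steps, which is still a power of $s$ for stepwise selection. Approximate Markov blankets are learned from discrete data in \cite{Choo}, with sample sizes exponential in the size of the blanket. To our knowledge, no earlier method secures both claims under arbitrary collinearity with a loss that is only logarithmic in $s$.

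The procedure borrows \emph{recursive regularization} from stochastic convex optimization. Allen-Zhu \cite{AZ} introduced it to make gradients small, and Foster et al.\ \cite{Fos} combined it with empirical risk minimization, also with a cubed logarithm. Their analysis relies on convexity. Our substitute is the union of two models. If two nearly optimal models had very different fits, their union would beat the optimum. Their fits are therefore close, and comparing them involves little noise. A related idea underlies Audibert's star algorithm \cite{Aud}. Data-driven penalty weights go back at least to the adaptive lasso \cite{Zou}, and the isolation lemma \cite{MVV} perturbs weights to make a combinatorial minimizer unique.

Section~\ref{sec:method} defines the target and Section~\ref{sec:alg} gives the procedure. Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} discusses what remains open. Proofs are collected in the Appendix.

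\section*{Notations}
A model is a subset of $[p]=\{1,\dots,p\}$, where $p\ge2$, and $\sd$ denotes symmetric difference. For $\lambda\in\Real^p$, put $\lambda(M)=\sum_{j\in M}\lambda_j$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. For a random variable, $\|\cdot\|_x$ is the $L^x$ norm and $\|\cdot\|_{\psi_2}$ the sub-Gaussian norm. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\section{Methodology}\label{sec:method}

We observe $n$ independent copies of a centered random vector $(X,Y)\in\Real^p\times\Real^q$ with unknown covariance. The covariance of $X$ may be singular. We take the design to be random because, for a fixed design of rank $n$ and no sparsity, the data cannot separate signal from noise of unknown covariance.

Let $\Sigma_M$ be the covariance of the residual from the best linear prediction of $Y$ by $X_M$, and put
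\[
L(M)=\tfrac12\log\det\Sigma_M,\qquad \cI=L(\emptyset)-L([p]).
\]
The function $L$ does not increase when predictors are added, and its differences do not depend on units of measurement. For Gaussian data, $\cI$ is the mutual information between $X$ and $Y$.

\begin{definition}\label{def:pars}
Let $\eps>0$ and $0<\delta\le1/2$. A model $M$ is \emph{$(\eps,\delta)$-parsimonious} if
\begin{equation}\label{eq:pars}
L(K)-L(M)\ \ge\ (1-\delta)\eps\,|M\setminus K|-(1+\delta)\eps\,|K\setminus M|\qquad\text{for every }K\subseteq[p].
\end{equation}
\end{definition}

Equivalently, $M$ minimizes $L(K)+\lambda(K)$ over all $2^p$ models for some penalties with $|\lambda_j-\eps|\le\delta\eps$. In particular, a parsimonious model always exists. Different choices of $K$ in \eqref{eq:pars} give four consequences.

\emph{No redundancy.} Since $\tr(A-I)\ge\log\det A$ for positive definite $A$, every $K\subset M$ satisfies
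\begin{equation}\label{eq:adm}
\tfrac12\tr\{\Sigma_M^{-1}(\Sigma_K-\Sigma_M)\}\ \ge\ L(K)-L(M)\ \ge\ (1-\delta)\eps\,|M\setminus K|.
\end{equation}

\emph{No omission.} Adding any $k$ predictors lowers $L$ by at most $(1+\delta)\eps k$. This covers groups whose members are useless one at a time.

\emph{Good fit.} For all $K$, we have $L(M)+(1-\delta)\eps|M|\le L(K)+(1+\delta)\eps|K|$.

\emph{Recovery of a separated truth.} Call $\Mo$ a true model if $L(\Mo)=L([p])$. Taking $K=\Mo$ gives $|M\setminus\Mo|\le3|\Mo\setminus M|$ and $L(M)-L(\Mo)\le(1+\delta)\eps|\Mo\setminus M|$. Hence $M=\Mo$ whenever every $K\not\supseteq\Mo$ with $|K|\le3|\Mo|$ has $L(K)-L(\Mo)>(1+\delta)\eps|\Mo\setminus K|$.

To relate this to EAS, let $\mathbf Y$ be the $q\times n$ matrix of responses, $H_M$ the projection onto the span of the sample vectors of the predictors in $M$, and $\hS_M=\mathbf Y(I-H_M)\mathbf Y^\top$. Put
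\[
\mathcal A(M)=\min_{|K|<|M|}\big\|\hS_M^{-1/2}\mathbf YH_M(I-H_K)\big\|_{\mathrm F}^2 .
\]
The generalized fiducial mass function computed in \cite[Section 3]{KW} is, for $|M|<n-q$,
\begin{equation}\label{eq:eas}
\widehat r_\eps(M)\ \propto\ \Gamma_q\Big(\frac{n-|M|}2\Big)\,\pi^{q|M|/2}\,(\det\hS_M)^{-(n-|M|-q)/2}\;\mathrm I\{\mathcal A(M)\ge2\eps\},
\end{equation}
and its mode is the selected model. For $K\subset M$, the trace in \eqref{eq:adm} is the population value of the squared norm in $\mathcal A(M)$. So \eqref{eq:adm} is population admissibility against all submodels, with a tolerance proportional to the number of deleted predictors. Models that are not submodels are compared through \eqref{eq:pars} instead.

\section{Model estimation and computational techniques}\label{sec:alg}

On a fold of $N$ observations, compute $\hS_M$ as above and let $d(M)$ be the rank of $H_M$. For Gaussian data and $|M|\le N-q$, this rank almost surely equals that of $\operatorname{Cov}(X_M)$, and $\hS_M$ is Wishart with $N-d(M)$ degrees of freedom and scale $\Sigma_M$. By the product formula for its determinant \cite[Theorem 3.2.15]{Mui},
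\begin{equation}\label{eq:Lhat}
\hL(M)=\tfrac12\log\det\hS_M-\tfrac12\sum_{i=1}^q\E\log\chi^2_{N-d(M)-i+1}
\end{equation}
is unbiased for $L(M)$. Write $\hL_r$ for this statistic on fold $r$.

\begin{algo}\label{alg}
The inputs are $\eps>0$, $\delta\in(0,1/2]$ and a search size $s\in[p]$. Put
\[
R=\lceil\log_2s\rceil+2,\qquad N=\lfloor n/R\rfloor,\qquad u=\delta\eps/R .
\]
\begin{enumerate}
\item Form $R$ disjoint folds of size $N$, and set $\lambda^{(1)}_j=\eps$ for all $j$.
\item For $r=1,\dots,R$, let $M_r$ minimize $\hJ_r(M)=\hL_r(M)+\lambda^{(r)}(M)$ over $|M|\le s$, breaking ties by a fixed rule. Then set
\[
\lambda_j^{(r+1)}=\lambda_j^{(r)}-u\quad(j\in M_r),\qquad \lambda_j^{(r+1)}=\lambda_j^{(r)}+u\quad(j\notin M_r).
\]
\item Return $\hM=M_R$, the penalties $\lambda^{(R)}$, and the distribution $\rho(M)\propto\exp\{-N\hJ_R(M)\}$ on $\{|M|\le s\}$.
\end{enumerate}
\end{algo}

Like \eqref{eq:eas}, the distribution $\rho$ is driven by a negative power of the residual determinant. The admissibility indicator is replaced by penalties learned from the earlier folds. The cost is that of $R$ weighted best subset searches.

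Without normality, least squares has a bias that matters for large models. We then use a \emph{corrected variant}, based on the familiar device of repeating a one-step correction on fresh data. It takes $R=\lceil\log_2n\rceil+2$, with $N$ and $u$ defined as before, and $\hL_1(M)=\frac12\log\det(\hS_M/N)$. Each later fold is cut into blocks $0,\dots,R-1$ of size $N'=\lfloor N/R\rfloor$. Let $P_t$ denote the average over block $t$. For $M\subseteq U$, let $B_0$ be a least squares coefficient matrix of $Y$ on $X_U$ in block $0$, and put
\begin{equation}\label{eq:newton}
B_t=B_{t-1}+P_t\big[(Y-B_{t-1}X_U)X_U^\top\big]\,\big(P_0[X_UX_U^\top]\big)^{+},\qquad t=1,\dots,R-1,
\end{equation}
where $+$ denotes the pseudoinverse. In block $0$, let $\widetilde\Sigma$ be the residual second moment matrix of $Y$ on $X_U$, and $\widetilde Q$ that of $B_{R-1}X_U$ on $X_M$. Define $\widehat D(M,U)=\frac12\log\det(I+\widetilde\Sigma^{+}\widetilde Q)$ and
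\[
\hL_r(M)=\widehat D(M,M\cup M_{r-1})-\widehat D(M_{r-1},M\cup M_{r-1}),\qquad r\ge2 .
\]

\section{Theoretical Results}\label{sec:theory}

We first give the conditions and two supporting results, then the main result, Theorem~\ref{thm:main}. The lower bounds and the extension beyond normality follow. The first condition only makes $L$ finite, and it is assumed throughout.

\begin{condition}[Non-degenerate response]\label{c:pd}
The matrix $\Sigma_{[p]}$ is positive definite.
\end{condition}

The search must also be wide enough to contain its target. Let $s_\eps$ be the smallest size of a minimizer of $L(M)+\eps|M|/4$.

\begin{condition}[Search size]\label{c:size}
$s\ge\min\{p,5s_\eps\}$.
\end{condition}

\begin{lemma}\label{lem:size}
We have $s_\eps\le4\cI/\eps$, and $s_\eps\le|\Mo|$ for every true model $\Mo$. If $\lambda\in[\eps/2,3\eps/2]^p$, then every minimizer of $L(M)+\lambda(M)$ has at most $5s_\eps$ elements.
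\end{lemma}

Thus Condition~\ref{c:size} holds for any $s\ge20\cI/\eps$, even if all $p$ regression coefficients are nonzero. It does not ask that a small model predict nearly as well as the full one.

Each round needs accurate comparisons with just one reference model. Put $\theta=\delta/(25R)$.

\begin{definition}\label{def:acc}
A statistic $\hL$ is \emph{accurate around} a model $O$ with $|O|\le s$ if, for all $|M|\le s$,
\begin{equation}\label{eq:acc}
\big|\hL(M)-\hL(O)-L(M)+L(O)\big|\le\theta\big\{L(M)+L(O)-2L(M\cup O)+\eps|M\sd O|\big\}.
\end{equation}
\end{definition}

The next result is deterministic and applies to both versions of the algorithm. Let
\[
J_r(M)=L(M)+\lambda^{(r)}(M),\qquad g_r=J_r(M_r)-\min_{K\subseteq[p]}J_r(K).
\]

\begin{theorem}\label{thm:contract}
Assume Condition~\ref{c:size}, and let $1\le r<R$.
\begin{enumerate}
\item[(a)] If $\hL_1$ is accurate around a minimizer of $J_1$, then $g_1\le us/4$.
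\item[(b)] If $\hL_{r+1}$ is accurate around $M_r$, then $g_{r+1}\le g_r/2$.
\item[(c)] If $\hL_{r+1}$ is accurate around $M_r$ and $g_r\le u/4$, then $M_{r+1}=M_r$ and
\begin{align*}
J_{r+1}(K)-J_{r+1}(M_r)&\ge\tfrac34u\,|K\sd M_r|\quad\text{for all }K\subseteq[p],\\
\hJ_{r+1}(K)-\hJ_{r+1}(M_r)&\ge\tfrac12u\,|K\sd M_r|\quad\text{for all }|K|\le s .
\end{align*}
\end{enumerate}
\end{theorem}

Part (a) is an ordinary oracle inequality, with the usual factor $s$. Part (b) halves that factor in each round. Once it is below one, the discreteness of the model space forces the error to be zero.

Accuracy comes from the following bound on ratios of residual determinants. The error does not grow with the number of predictors that the two models share.

\begin{theorem}\label{thm:det}
Let $(X,Y)$ be Gaussian. Fix $M\subseteq U$ with $|U\setminus M|\le k$ and $q+|U|\le N/4$, and put $D=L(M)-L(U)$. For $2\le x\le N/8$, with probability at least $1-e^{-x}$ the statistic \eqref{eq:Lhat} satisfies
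\[
\big|\hL(M)-\hL(U)-D\big|\le C\Big(\sqrt{\frac{xD}N}+\frac{x+\sqrt{kqx}}N\Big).
\]
\end{theorem}

The last condition involves only the dimensions and the user's choices. Fix an error probability $\alpha\in(0,1/2]$ and put $\ell=\log(p/\alpha)$.

\begin{condition}[Tolerance]\label{c:eps}
For a sufficiently large absolute constant $C_0$,
\[
\eps\ \ge\ C_0\Big(\frac{R^3\ell}{\delta^2n}+\frac{R^2\sqrt{q\ell}}{\delta n}\Big),\qquad n\ \ge\ C_0R\,(q+s\ell).
\]
\end{condition}

\begin{theorem}\label{thm:main}
Let $(X,Y)$ be Gaussian, and assume Conditions~\ref{c:pd}, \ref{c:size} and \ref{c:eps}. With probability at least $1-\alpha$, the output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] $\hM$ is the unique minimizer of $L(K)+\lambda^{(R)}(K)$ over all $K\subseteq[p]$. In particular, $\hM$ is $(\eps,\delta)$-parsimonious.
\item[(ii)] $\hM=M_{R-1}$ and $\rho(\hM)\ge1-\alpha$.
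\end{enumerate}
\end{theorem}

No eigenvalue, correlation or minimum signal appears, and $q$ may grow almost as fast as $n$. Part (ii) is a form of strong model selection consistency. Its target is random, since the earlier folds choose among what may be many parsimonious models. The last fold acts as an independent replication: given only the penalties, it selects the same model. Because $M_{R-1}$ is independent of that fold, the classical tests for $M_{R-1}$ are exactly valid there.

\begin{corollary}\label{cor}
Fix $q$, $\delta$ and $I_0\ge1$. Let $n\to\infty$, with $\eps\le1$ and
\[
\frac{n\eps}{\log p\;\log^3(e/\eps)}\longrightarrow\infty ,
\]
and take $s=\min\{p,\lceil20I_0/\eps\rceil\}$. Uniformly over all Gaussian laws with $\cI\le I_0$, the model $\hM$ is $(\eps,\delta)$-parsimonious with probability tending to one, and $\rho(\hM)\to1$ in probability.
\end{corollary}

For $q=1$, the only restriction on the covariance in Corollary~\ref{cor} is that the multiple correlation stays away from one.

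Theorem~\ref{thm:main} can also prune a model of size $s$ that any other method has chosen from independent data. Restrict attention to its predictors, so that $p=s$ and Condition~\ref{c:size} is automatic. For fixed $q,\delta,\alpha$, one obtains a submodel with no redundancy, at a loss of at most $(1+\delta)\eps$ per deleted predictor, once $\eps\gtrsim(\log s)^4/n$ and $n\gtrsim s(\log s)^2$.

Both terms in the bound on $\eps$ in Condition~\ref{c:eps} are necessary, apart from the powers of $R$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $p_0$ with the following property. Suppose that $p\ge p_0$, $\delta\le1/10$, $\eps\le1/32$ and
\[
\eps\ \le\ c\Big(\frac{\log p}{\delta^2n}+\frac{\sqrt{q\log p}}{\delta n}\Big).
\]
Then for every selection rule there is a Gaussian law, with $\cI\le1/2$ and $s_\eps\le64$, under which the selected model is $(\eps,\delta)$-parsimonious with probability at most $1/2$.
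\end{theorem}

In particular, some slack in the penalties is unavoidable. We next show that a sharper analysis of the standard methods could not have given Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:bss}
Let $q=1$, $n\to\infty$, $3\le\so\le n/2$ and $p/\so\to\infty$. Suppose that
\[
\eps\le\min\{1,\ c\,\so\log(p/\so)/n\}
\]
for a small absolute constant $c$. There are Gaussian laws with a true model of size $\so$ under which, with probability tending to one, both of the following hold.
\begin{enumerate}
\item[(i)] No $(\eps,\delta)$-parsimonious model minimizes the residual sum of squares among the models of its size.
\item[(ii)] For no $\eps'>0$ is an $(\eps,\delta)$-parsimonious model a mode of the EAS mass function $\widehat r_{\eps'}$.
\end{enumerate}
\end{theorem}

Part (i) covers AIC, BIC, extended BIC and every other way of choosing from the best subset path, including cross-validation. The example consists of repeated measurements of several traits, together with their total. When $p\ge\so^2$ and $n\gg\so\log\so\log p$, these methods fail and Algorithm~\ref{alg} succeeds throughout the range
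\[
(\log\so)^3\ \ll\ n\eps/\log p\ \ll\ \so .
\]

Finally, we drop normality. The conditional mean of $Y$ may be nonlinear in $X$, and the conditional covariance may depend on $X$.

\begin{theorem}\label{thm:subg}
Suppose that every linear combination $W$ of the coordinates of $(X,Y)$ satisfies $\|W\|_{\psi_2}\le\kappa\|W\|_2$. Assume Conditions~\ref{c:pd} and \ref{c:size}. There is a constant $C_1$, depending only on $q$ and $\kappa$, such that if $n\ge2$ and
\[
n\ \ge\ C_1\,\delta^{-2}\,(s+\eps^{-1})\,(\log n)^4\log(np/\alpha),
\]
then the corrected variant returns an $(\eps,\delta)$-parsimonious model with probability at least $1-\alpha$.
\end{theorem}

\section{Concluding remarks}\label{sec:end}

When $\cI$ is bounded, finding a model in which every predictor is worth about $\eps$ takes order $(\log p)/\eps$ observations, up to logarithmic factors. That is also the cost of finding a single such predictor among $p$. Neither collinearity nor the absence of a sparse truth changes this order, although the standard searches do not attain it.

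Three questions remain. We do not know whether any power of $\log s$ is necessary. The proof uses exact minimization in each round, and we claim no polynomial-time algorithm. Lastly, the admissibility rule of \cite{KW} compares fitted values with those of all smaller models. We have established it against submodels, and its population version against all smaller models is not addressed here.

\appendix
\section{Proof of Lemmas and Theorems}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $S$ be a minimizer of $L(M)+\eps|M|/4$ of size $s_\eps$. Comparing $S$ with $\emptyset$ and with $\Mo$, and using $L(S)\ge L([p])$, gives the first two bounds. If $M$ minimizes $L+\lambda$, then
\[
L(M)+\tfrac12\eps|M|\le L(S)+\tfrac32\eps s_\eps\le L(M)+\tfrac14\eps|M|+\tfrac54\eps s_\eps .
\]
Hence $|M|\le5s_\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
For $r\le R$, all penalties satisfy $|\lambda_j^{(r)}-\eps|\le\delta\eps\le\eps/2$. By Lemma~\ref{lem:size} and Condition~\ref{c:size}, every minimizer of $J_r$ therefore has size at most $s$.

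Put $e_r=J_r-\min J_r$. For any models $M$ and $O$, the inequality $e_r(M\cup O)\ge0$ gives
\[
L(M)-L(M\cup O)=e_r(M)-e_r(M\cup O)+\lambda^{(r)}(O\setminus M)\le e_r(M)+\tfrac32\eps|O\setminus M| .
\]
Add the same bound with $M$ and $O$ exchanged. Since $\theta\le1/9$ and $\frac52\theta\eps=u/10$, the right side of \eqref{eq:acc} is at most
\begin{equation}\label{eq:key}
\theta\big\{e_r(M)+e_r(O)+\tfrac52\eps|M\sd O|\big\}\ \le\ \tfrac19\big\{e_r(M)+e_r(O)+u|M\sd O|\big\}.
\end{equation}

(a) Let $O$ be the given minimizer, so that $e_1(O)=0$ and $|M_1\sd O|\le2s$. Then
\[
0\ge\hJ_1(M_1)-\hJ_1(O)\ge g_1-\tfrac19(g_1+2us),
\]
which gives $g_1\le us/4$.

(b) The update of the penalties can be written as
\[
\lambda^{(r+1)}(M)=\lambda^{(r)}(M)+u|M\sd M_r|-u|M_r| .
\]
Thus $F(M)=e_r(M)+u|M\sd M_r|$ differs from $J_{r+1}(M)$ by a constant, and $F(M_r)=g_r$. By \eqref{eq:key} with $O=M_r$,
\begin{equation}\label{eq:F}
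\big|\hJ_{r+1}(M)-\hJ_{r+1}(M_r)-\{F(M)-g_r\}\big|\le\tfrac19\{F(M)+g_r\},\qquad|M|\le s .
\end{equation}
Let $M^*$ minimize $F$ over all models. Then $|M^*|\le s$, $F(M^*)\le g_r$, and $F(M_{r+1})=F(M^*)+g_{r+1}$. Apply \eqref{eq:F} to $M_{r+1}$ and to $M^*$, and use $\hJ_{r+1}(M_{r+1})\le\hJ_{r+1}(M^*)$. This yields
\[
g_{r+1}\le\tfrac19\{F(M_{r+1})+F(M^*)+2g_r\}\le\tfrac19(g_{r+1}+4g_r),
\]
so $g_{r+1}\le g_r/2$.

(c) Let $k=|K\sd M_r|\ge1$. Then $F(K)\ge uk$, so $F(K)-F(M_r)\ge uk-u/4\ge\frac34uk$. If also $|K|\le s$, then \eqref{eq:F} gives
\[
\hJ_{r+1}(K)-\hJ_{r+1}(M_r)\ge\tfrac89F(K)-\tfrac{10}9g_r\ge\tfrac89uk-\tfrac5{18}u\ge\tfrac12uk .
\]
In particular, $M_{r+1}=M_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We use two published facts about an $m\times\nu$ standard Gaussian matrix $Z$, where $m\ge2$ and $h=\nu-m+1\ge5$. Put $W=ZZ^\top$. The first is \cite[Proposition 10.4]{HMT}:
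\begin{equation}\label{eq:hmt}
\Prob\big(\|W^{-1}\|\ge e^2\nu t^2/h^2\big)\le t^{-h},\qquad t\ge1 .
\end{equation}
The second is the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis}: for smooth $f$ and $x\ge2$,
\begin{equation}\label{eq:mp}
\|f(Z)-\E f(Z)\|_x\le C\sqrt x\,\big\|\,\|\nabla f(Z)\|_{\mathrm F}\big\|_x .
\end{equation}
Its proof integrates along $Z\sin t+Z'\cos t$, with $Z'$ an independent copy of $Z$. This path almost surely avoids the rank-deficient matrices, which have codimension $h\ge2$. So it is enough for $f$ to be integrable and smooth on matrices of full rank.

Let $k'=d(U)-d(M)\le k$. If $k'=0$ there is nothing to prove. Otherwise choose $T\subseteq U\setminus M$ of size $k'$ such that $X_M$ and $X_T$ span the same space as $X_U$. The residual cross-product matrix $S$ of $(Y,X_T)$ on $X_M$ is Wishart, of dimension $m=q+k'$, with $\nu=N-d(M)$ degrees of freedom and a nonsingular scale. Write $S=AWA^\top$ with $A$ invertible, and note that $h>3N/4$. Put
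\[
f=\log\det\hS_M-\log\det\hS_U=\log\det S_{YY}+\log\det S_{TT}-\log\det S=-\sum_i\log(1-r_i^2),
\]
where the $r_i$ are the canonical correlations of $S$. Then $\hL(M)-\hL(U)-D=(f-\E f)/2$.

Let $A_1$ and $A_2$ be the first $q$ and last $k'$ rows of $A$. Let $\Pi_i=W^{1/2}A_i^\top(A_iWA_i^\top)^{-1}A_iW^{1/2}$, which is an orthogonal projection. The gradient of $\log\det(A_iWA_i^\top)$ with respect to $Z$ is $2W^{-1/2}\Pi_iW^{-1/2}Z$. Therefore
\[
\nabla f=2W^{-1/2}(\Pi_1+\Pi_2-I)W^{-1/2}Z .
\]
The rows of $W^{-1/2}Z$ are orthonormal. The ranks of $\Pi_1$ and $\Pi_2$ sum to $m$, so
\[
\|\Pi_1+\Pi_2-I\|_{\mathrm F}^2=2\tr(\Pi_1\Pi_2)=2\sum_ir_i^2\le2f .
\]
Hence $\|\nabla f\|_{\mathrm F}^2\le8f\,\|W^{-1}\|$.

Since $x\le h/4$, integrating \eqref{eq:hmt} shows that $\|W^{-1}\|$ has $L^x$ norm at most $C/N$. The number $a=\|f-\E f\|_x$ is finite, because log-determinants of these Wishart matrices have all moments. By \eqref{eq:mp} and the Cauchy--Schwarz inequality,
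\[
a^2\le\frac{Cx}N\|f\|_x\le\frac{Cx}N(\E f+a),\qquad\text{so}\qquad a\le C\Big(\sqrt{\frac{x\,\E f}N}+\frac xN\Big).
\]
Jensen's inequality gives $\E\log\chi^2_{b+k'}-\E\log\chi^2_b\le\log\{1+k'/(b-2)\}\le2k/N$ for $b\ge h$. Thus $\E f\le2D+2kq/N$. Markov's inequality, in the form $\Prob(|f-\E f|>ea)\le e^{-x}$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\hL$ is accurate around any fixed $O$, $|O|\le s$, with probability at least $1-\alpha/R$. Put $\ell'=\log(4pR/\alpha)$. Since $2\le R\le2p$, we have $2\le\ell'\le5\ell$.

Let $|M|\le s$ and $k=|M\sd O|\ge1$. Apply Theorem~\ref{thm:det} with $x=k\ell'$ to the pairs $M\subseteq M\cup O$ and $O\subseteq M\cup O$. Its hypotheses hold by the second part of Condition~\ref{c:eps}, since $k\le2s$. For either pair, with its own value of $D$, the error is at most
\[
\theta D+Ck\Big(\frac{\ell}{\theta N}+\frac{\sqrt{q\ell}}N\Big)\le\theta D+\tfrac12\theta\eps k .
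\]
The last step uses $N\ge n/(2R)$, $\theta=\delta/(25R)$ and the first part of Condition~\ref{c:eps}. Adding the two bounds gives \eqref{eq:acc}. At most $p^k$ models are at distance $k$ from $O$, so the total failure probability is at most $\sum_{k\ge1}2p^ke^{-k\ell'}\le\alpha/R$.

On the first fold, take $O$ to be a minimizer of $J_1$. On fold $r+1$, condition on the earlier folds and take $O=M_r$. With probability at least $1-\alpha$, accuracy holds in all $R$ rounds. Parts (a) and (b) of Theorem~\ref{thm:contract} then give
\[
g_{R-1}\le2^{-(R-2)}us/4\le u/4 .
\]
By part (c), $\hM=M_{R-1}$, and this model is the unique minimizer of $J_R$. This proves (i). Part (c) also gives
\[
\sum_{K\ne\hM}\frac{\rho(K)}{\rho(\hM)}\le\sum_{k\ge1}p^ke^{-Nuk/2}\le\alpha,
\]
because Condition~\ref{c:eps} implies $Nu\ge2\log(2p/\alpha)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
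Lemma~\ref{lem:size} gives Condition~\ref{c:size}. Also $s=O(1/\eps)$ and $R=O(\log(e/\eps))$. Hence Condition~\ref{c:eps} holds for large $n$ if $\alpha\to0$ slowly enough, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a,e_1,\dots,e_p$ and the coordinates of $\xi\in\Real^q$ be independent standard normal variables. For $j^*\in[p]$, put
\[
X_j=a+e_j,\qquad Y=ba+ve_{j^*}+(I-bb^\top-vv^\top)^{1/2}\xi .
\]
Here $b=(\beta,0,\dots,0)^\top$ with $\beta^2=8\eps\le1/4$. The vector $v$ has norm $\gamma\le\beta$ and is chosen in one of two ways.

\emph{Case 1.} $v=5\delta b$.

\emph{Case 2} (for $q\ge2$). $\gamma^2=9\delta\eps$, the first coordinate of $v$ is zero, and the others are $\pm\gamma/\sqrt{q-1}$.

We claim that every parsimonious model contains $j^*$ and has at most $17$ elements. First,
\[
\cI\le-\tfrac12\log(1-\beta^2-\gamma^2)\le\beta^2+\gamma^2\le16\eps .
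\]
So $\cI\le1/2$ and $s_\eps\le64$, and \eqref{eq:pars} with $K=\emptyset$ gives $|M|\le17$. Next, let $|M|=m\ge1$ and $t=m/(m+1)$. Inverting $\operatorname{Cov}(X_M)=I+\mathbf 1\mathbf 1^\top$ gives
\[
\Sigma_M=I-t\,bb^\top-\mathrm I\{j^*\in M\}\Big(\frac{bv^\top+vb^\top}{m+1}+t\,vv^\top\Big).
\]
The empty model is not parsimonious, since $L(\emptyset)-L(\{j\})\ge\beta^2/4=2\eps$ for $j\ne j^*$. Suppose that $1\le m\le17$ and $j^*\notin M$, and exchange one element of $M$ for $j^*$. In Case 1 this lowers $L$ by at least $\beta\gamma/(m+1)\ge40\delta\eps/18$. In Case 2 it lowers $L$ by at least $-\frac12\log(1-t\gamma^2)\ge9\delta\eps/4$. Both amounts exceed the $2\delta\eps$ allowed by \eqref{eq:pars}, and the claim follows.

Now reveal $a,e_1,\dots,e_p$ to the selection rule. Let $P_{j^*}$ be the law of the sample, averaged over uniform signs in Case 2, and let $Q$ be the law with $v=0$. Under $Q$, and for each fixed $v$, the vector $\widetilde Y=(I-bb^\top)^{-1/2}(Y-ba)$ is standard normal. The laws differ only in the covariance $\tilde v=(I-bb^\top)^{-1/2}v$ between $\widetilde Y$ and $e_{j^*}$. In Case 1,
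\[
\mathrm{KL}(P_{j^*}\|Q)=-\tfrac n2\log(1-\|\tilde v\|^2)\le2n\gamma^2=400\,n\delta^2\eps .
\]
In Case 2, $\tilde v=v$. The likelihood ratios for $v$ and $v'$ have inner product $(1-v^\top v')^{-n}$ in $L^2(Q)$, by Gaussian integration. With independent signs for $v$ and $v'$, we obtain
\[
\mathrm{KL}(P_{j^*}\|Q)\le\log\E(1-v^\top v')^{-n}\le\log\E e^{2n|v^\top v'|}\le\log2+\frac{162\,n^2\delta^2\eps^2}{q-1}.
\]
Use Case 1 if the first term in the hypothesis is the larger. Otherwise $q\ge2$, and we use Case 2. Either way the divergence is at most $\log2+Cc\log p$.

Draw $j^*$ uniformly, and consider the event that the selected model contains $j^*$ and has at most $17$ elements. If the data come from $Q$, it has probability at most $17/p$. By the data processing inequality, if the data come from $P_{j^*}$ it has probability at most
\[
\frac{2\log2+Cc\log p}{\log(p/17)} .
\]
This is at most $1/2$ for small $c$ and large $p$. Some fixed pair $(j^*,v)$ does no better than the average.
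\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bss}]
Put $k=\so-1$ and $m=\lfloor(p-2)/k\rfloor$, so that $m\to\infty$. Take independent standard normal variables $a_i$, $e_{ij}$, $z$ and $\xi$, for $i\le k$ and $j\le m$. The predictors are
\[
x_{ij}=a_i+\tau e_{ij},\qquad w=\sum_ia_i,\qquad z,
\]
and any remaining predictors are zero. Call $\{x_{i1},\dots,x_{im}\}$ group $i$. The response is
\[
Y=\beta\sum_i i\,x_{i1}+bz+\xi,\qquad\tfrac12\log(1+b^2)=2\eps .
\]
The model $\Mo=\{x_{11},\dots,x_{k1},z\}$ is true, and $L(\Mo)=0$. For each $n$ we take $\beta$ large and then $\tau$ small.

\emph{Limiting spans.} Given a model $K$, pick one member $x_{ij_i}$ from each group that $K$ meets. The span of $K$ has a basis consisting of:
\begin{itemize}
\item the chosen $x_{ij_i}$, and $e_{ij}-e_{ij_i}$ for the other $x_{ij}\in K$;
\item $z$, if $z\in K$;
\item $w-\sum_ix_{ij_i}$, if $w\in K$. When $K$ meets every group, we rescale this to $\sum_ie_{ij_i}$.
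\end{itemize}
As $\tau\to0$, these converge to linearly independent variables. Let $V(K)$ be the span of the limits. The projections onto $K$ converge to those onto $V(K)$ in the population, and almost surely in the sample when $|K|\le n$.

Say that $K$ \emph{covers} if $V(K)$ contains every $a_i$. This happens exactly when $K$ meets every group, or contains $w$ and meets all groups but one. A covering model has a covering subset of size $k$, and a covering model of size $k$ has $V(K)=\operatorname{span}(a_1,\dots,a_k)$. With $v=\sum_iia_i$,
\[
L(K)\longrightarrow\tfrac12\log\big[1+b^2\,\mathrm I\{z\notin K\}+\beta^2\operatorname{dist}^2\{v,V(K)\}\big].
\]
The squared distance is zero if $K$ covers, and at least $1/2$ otherwise.

\emph{The parsimonious models.} Take $\beta$ with $\frac12\log(1+\beta^2/2)>2\eps\so$, and $\tau$ small. Let $M$ be parsimonious. Comparison with $\Mo$ gives $L(M)\le\frac32\eps\so$, so $M$ covers. It contains $z$, since otherwise adding $z$ would gain nearly $2\eps$. It has size $k+1$, since otherwise some predictor could be deleted at almost no cost. Thus $M$ belongs to the class $\mathcal C$ of covering models of size $k+1$ that contain $z$. Each of these has $V(M)=\operatorname{span}(a_1,\dots,a_k,z)$.

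\emph{A better-fitting competitor.} From here on, the symbols denote sample vectors in $\Real^n$. Let $y$ and $z'$ be the residuals of $bz+\xi$ and of $z$ on $a_1,\dots,a_k$. For $M\in\mathcal C$, the residual sum of squares tends to $\|y\|^2/(1+F_0)$ as $\tau\to0$, where
\[
F_0=(b\|z'\|+\zeta)^2/\chi^2_{n-k-1}
\]
and $\zeta$ is standard normal. Since $b^2\le C\eps$, we have $F_0\le C(\eps+\zeta^2/n)$ with probability tending to one.

Choose $j_i$ to maximize $\langle e_{ij},y\rangle$, and let $M'=\{x_{1j_1},\dots,x_{kj_k},w\}$. This model also has size $k+1$. Its limiting span is generated by the $a_i$ and $\bar e=\sum_ie_{ij_i}$. The component of $\bar e$ along $y$ is a sum $G$ of $k$ maxima of $m$ independent standard normal variables. Its component orthogonal to $y,a_1,\dots,a_k$ is unaffected by the choice of the $j_i$, and has squared norm distributed as $k\chi^2_{n-k-1}$. So the residual sum of squares of $M'$ tends to $\|y\|^2/(1+F_1)$, where
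\[
F_1=G^2/(k\chi^2_{n-k-1}).
\]
Each maximum divided by $\sqrt{2\log m}$ tends to one in $L^1$. Hence $F_1\ge k(\log m)/(2n)$ with probability tending to one. For small $c$ it follows that $\Prob(F_1>F_0)\to1$. Neither $F_0$ nor $F_1$ depends on $\beta$ or $\tau$.

\emph{Admissibility of the competitor.} For $M\in\mathcal C$, deleting $z$ shows that $\limsup_{\tau\to0}\mathcal A(M)\le F_0$. The fitted vector of $M'$ tends to $\beta v$ plus a vector that does not depend on $\beta$. Consider a model $K$ with $|K|\le k$ in the definition of $\mathcal A(M')$. If $K$ covers, its term tends to $F_1$. If not, $v$ almost surely lies outside the limiting sample span of $K$, and the limit of its term diverges as $\beta\to\infty$. Therefore $\lim_{\beta\to\infty}\lim_{\tau\to0}\mathcal A(M')=F_1$ almost surely.

We can thus choose deterministic $\beta_n$, and then $\tau_n$, so that with probability tending to one, $M'$ has a smaller residual sum of squares and a larger value of $\mathcal A$ than every $M\in\mathcal C$. The first fact proves (i). Together, the two facts show that $\widehat r_{\eps'}(M')>\widehat r_{\eps'}(M)$ whenever $M\in\mathcal C$ has positive mass. This proves (ii).
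\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
In this proof, constants may depend on $q$ and $\kappa$. We use a standard consequence of Bernstein's inequality and a net argument \cite[Sections 2.7, 2.8 and 4.4]{Vsh}. Suppose that the unit linear forms of $\xi\in\Real^a$ and $\zeta\in\Real^b$ have sub-Gaussian norms at most $\kappa_1$ and $\kappa_2$. If $a+b+x\le N'$, then an average $P$ over $N'$ independent copies satisfies
\begin{equation}\label{eq:bern}
\big\|P[\xi\zeta^\top]-\E\,\xi\zeta^\top\big\|\le C\kappa_1\kappa_2\sqrt{(a+b+x)/N'}
\end{equation}
with probability at least $1-e^{-x}$. The hypothesis on $n$ gives
\begin{equation}\label{eq:Nprime}
N'\ge cC_1\theta^{-2}(s+\eps^{-1})\log(np/\alpha).
\end{equation}

Fix $M\subseteq U$ with $|U|\le2s$ and $|U\setminus M|\le k$, where $1\le k\le2s$. Put $D=L(M)-L(U)$ and $x=k\log(8pR^2/\alpha)$. We claim that
\begin{equation}\label{eq:claim}
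|\widehat D(M,U)-D|\le\theta D+\tfrac12\theta\eps k
\end{equation}
with probability at least $1-2Re^{-x}$.

\emph{Block $0$.} Put $\theta_0=\theta/5$. By \eqref{eq:bern} and \eqref{eq:Nprime}, with probability at least $1-e^{-x}$ every linear form in $(X_U,Y)$ has empirical second moment within a factor $1\pm\theta_0$ of its variance. The same then holds for residual second moments, which are minima of such quantities.

On this event $\widehat D$ is invariant under linear changes of coordinates. We may therefore assume that $\Sigma_U=I$, that $X_U$ has identity covariance, and that its leading coordinates span $X_M$. Let $G$ be the projection onto the remaining coordinates, which has rank at most $k$, and let $B$ be the population coefficient matrix of $Y$ on $X_U$. With
\[
\Phi(A)=\tfrac12\log\det(I+AA^\top),
\]
we have $D=\Phi(BG)$. The matrix $\Gamma=P_0[X_UX_U^\top]$ satisfies $\|\Gamma^{-1}\|\le2$ and $\|I-\Gamma^{-1}\|\le1/2$. Also $\|B_0-B\|\le\theta_0/(1-\theta_0)\le1$.

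\emph{The corrections.} Let $E_t=B_t-B$ and $m=R-1$. By \eqref{eq:newton},
\[
E_t=E_{t-1}(I-\Gamma^{-1})+\Xi_t\Gamma^{-1},
\]
where $\Xi_t$ is $P_t[(Y-B_{t-1}X_U)X_U^\top]$ minus its conditional mean given the earlier blocks. Hence
\[
E_mG=E_0(I-\Gamma^{-1})^mG+\sum_{t=1}^m\Xi_tV_t,\qquad V_t=\Gamma^{-1}(I-\Gamma^{-1})^{m-t}G .
\]
The matrix $V_t$ depends only on block $0$. It has rank at most $k$ and norm at most $2^{1-(m-t)}$. If $\|E_{t-1}\|\le1$, the unit linear forms of $Y-B_{t-1}X_U$ have sub-Gaussian norm at most $2\kappa$. Two conditional applications of \eqref{eq:bern} then give
\[
\|\Xi_t\|\le\tfrac14,\qquad\|\Xi_tV_t\|\le C\,2^{-(m-t)}\sqrt{x/N'},
\]
except with probability $2e^{-x}$. The first bound gives $\|E_t\|\le1$, so the argument continues by induction. Since $2^{-m}\le1/n$ and $E_mG$ has $q$ rows,
\[
\eta^2:=\|E_mG\|_{\mathrm F}^2\le Cx/N' .
\]
The total failure probability is at most $(2m+1)e^{-x}\le2Re^{-x}$.

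\emph{The determinant.} If $A$ has singular values $\sigma_i$, then
\[
\|\nabla\Phi(A)\|_{\mathrm F}^2=\sum_i\frac{\sigma_i^2}{(1+\sigma_i^2)^2}\le2\Phi(A).
\]
So $\sqrt\Phi$ is $1$-Lipschitz, and $\Phi_m=\Phi(B_mG)$ satisfies
\[
|\Phi_m-D|\le2\eta\sqrt D+\eta^2\le\theta_0D+2\eta^2/\theta_0 .
\]
By the block $0$ event and the Courant--Fischer theorem, the eigenvalues of $\widetilde\Sigma^{-1}\widetilde Q$ are within a factor $1+3\theta_0$ of those of $B_mGB_m^\top$. Since $\log(1+ty)\le t\log(1+y)$ for $t\ge1$ and $y\ge0$, we get $|\widehat D-\Phi_m|\le3\theta_0\Phi_m$. Altogether,
\[
|\widehat D-D|\le5\theta_0D+4\eta^2/\theta_0\le\theta D+Cx/(\theta N').
\]
By \eqref{eq:Nprime}, this proves \eqref{eq:claim}.

\emph{The rounds.} For $r\ge2$, condition on the earlier folds. Apply \eqref{eq:claim} to both terms of $\hL_r(M)$, with $k=|M\sd M_{r-1}|$, and note that $\hL_r(M_{r-1})=0$. It follows that $\hL_r$ is accurate around $M_{r-1}$, except with probability
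\[
\sum_{k\ge1}4R\,p^k\Big(\frac{\alpha}{8pR^2}\Big)^k\le\frac\alpha R .
\]
For $r=1$, inequality \eqref{eq:bern} and a union bound over at most $p^{2s}$ models give $\frac12\Sigma_M\preceq\hS_M/N\preceq2\Sigma_M$ for all $|M|\le s$, except with probability $\alpha/R$. Then $|\hL_1-L|\le q/2$ on these models, which include a minimizer of $J_1$. So $g_1\le q$.

By Theorem~\ref{thm:contract}(b) and the hypothesis on $n$, we have $g_{R-1}\le q/n\le u/4$. By Theorem~\ref{thm:contract}(c), $\hM$ minimizes $J_R$ over all models. It is therefore $(\eps,\delta)$-parsimonious.
\end{proof}

\end{document}
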